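# LENGTH OF NEWTON TRAJECTORIES WITH RANDOM GAINS BASED ON APPROXIMATE AUGMENTED LAGRANGIAN FOR CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton differential system that Jin and Huang built on the approximate augmented Lagrangian has one gain for each of its $N$ equations. We ask how these gains affect the length of a trajectory. Consider a smooth convex program with inequality constraints that satisfies a mild nondegeneracy condition, and draw the gains independently and uniformly from $[1,1+\delta]$, $\delta\le1$. We prove that the part of the trajectory traced in a cube of side $D$ during $0<t_0\le t\le T\le1/\delta$ has expected length at most $5\beta DN\sqrt{\ln(T/t_0)/\delta}$. Here $\beta$ measures the imbalance of the initial residual, whose components must be nonzero. No condition number enters. For $\beta=1$ and an explicit range of the parameters, the bound is optimal up to an absolute constant among all distributions of gains in the same interval. No fixed choice of gains admits such a bound when $N\ge2$. On a family of linear programs, equal gains produce exponential length and exponentially many changes of the active set in a unit of time, while random gains make both polynomial in expectation.

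## 1. Introduction

We study the convex programming problem

$$\min f(x)\quad\text{s.t.}\quad g(x)=(g_1(x),\dots,g_p(x))^\top\le0,\tag{1}$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are convex and twice continuously differentiable. For $\varepsilon,\tau>0$, the approximate augmented Lagrangian of Huang, Teo and Yang [7] is

$$L_\varepsilon(x,\lambda,\tau)=f(x)+\frac1{2\tau}\sum_{i=1}^p\Big(\tfrac14\big(s_i+\sqrt{s_i^2+\varepsilon^2}\big)^2-\lambda_i^2\Big),\qquad s_i=\lambda_i+\tau g_i(x).$$

Put $z=(x,\lambda)$, $N=n+p$ and $\Lambda(z)=(\nabla_xL_\varepsilon,-\nabla_\lambda L_\varepsilon)$. Continuing the differential equation methods of Evtushenko and Zhadan, Jin and Huang [8] proposed the Newton system

$$\Lambda'(z)\frac{dz}{dt}=-\Gamma\Lambda(z),\qquad\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N),\quad\gamma_i>0.\tag{2}$$

We call the numbers $\gamma_i$ the gains. In the local analysis of [8], all positive gains give asymptotic stability, and the quadratically convergent Euler scheme uses equal gains. This leaves a question: what can be achieved by making the gains unequal? We examine it through the length of the curve that has to be traced.

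Gradient curves of convex functions have length bounded in terms of their diameter and the dimension, by a theorem of Manselli and Pucci [10]. Newton and parametric curves behave worse. Bolte and Pauwels [3] constructed smooth convex functions with a nonconvergent Newton flow or a Tikhonov path of infinite length. Murty [11] and Gärtner, Jaggi and Maria [6] gave parametric programs with exponentially many breakpoints. For the simplex method, randomization is a known remedy. Spielman and Teng [13] perturb the constraint data. Kelner and Spielman [9] and Bach et al. [2] perturb the right-hand side, and Dadush and Hähnle [4] randomize the path of objectives. These results concern polyhedra, and their bounds depend polynomially on the inverse size of the perturbation or on a geometric condition number. For general monotone maps, the closest result known to us is the theorem of Alberti and Ambrosio [1] that such maps have locally bounded variation, with a constant depending on the dimension.

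We show that randomness in the gains alone controls the length for nonlinear convex programs. The problem, the starting point and the equilibrium stay unchanged. Under the nondegeneracy condition (A1) below, and for an initial residual without zero components, we obtain the bound stated in the abstract. For trajectories confined to a cube, a suitable $\delta$ then makes the expected total length logarithmic in the condition number. The proof compares the velocity of the trajectory with that of an auxiliary curve on which one coordinate is frozen. This controls the skew-symmetric part of $\Lambda'$ and yields the optimal powers of $N$ and $\delta$.

The remaining sections are arranged in this way. Section 2 derives the properties of $\Lambda$ and identifies starting points from which (2) converges for all gains. Section 3 bounds the expected length and the expected number of changes of the active set. Section 4 gives the linear programming example and the lower bounds.

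## 2. Differential systems with arbitrary gains

Norms are Euclidean unless marked otherwise, $\mathbf 1$ is the vector of ones, and $A=g'(x)$. A cube is open and has sides parallel to the axes. We use the following conditions.

**(A1)** The matrix $\nabla^2f+\sum_i(\nabla^2g_i+\nabla g_i\nabla g_i^\top)$ is positive definite at every $x$.

**(A2)** The feasible set is bounded, and $g(\bar x)\le-\sigma\mathbf 1$ for some $\bar x$ and $\sigma>0$.

Condition (A1) holds if $\nabla^2f$ is positive definite. It also holds for every linear program with a nonempty bounded feasible set.

### 2.1. Properties of the approximate augmented Lagrangian

For real $s$ let $\rho=\sqrt{s^2+\varepsilon^2}$ and $\psi(s)=(s+\rho)^2/(4\rho)$. Direct calculation gives $\psi(0)=\varepsilon/4$ and

$$\psi(s)-\psi(-s)=s,\qquad\psi(s)\psi(-s)\le\frac{\varepsilon^2}{16},\qquad\psi'(s)=\frac14\Big(1+\frac s\rho\Big)^2\Big(2-\frac s\rho\Big).$$

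Since $1+s/\rho\ge\varepsilon^2/(2\rho^2)$ and $1-\psi'(s)=\psi'(-s)$, we have

$$\min\{\psi'(s),1-\psi'(s)\}\ge\varepsilon^4/(16\rho^4).\tag{3}$$

Define positive vectors $a,b$ by $a_i=\psi(s_i)$ and $b_i=\psi(-s_i)/\tau$, and put $w=(a-\lambda)/\tau$. Then

$$\Lambda(z)=(\nabla f(x)+A^\top a,\,-w),\qquad w=g(x)+b,\qquad a^\top b\le\frac{p\varepsilon^2}{16\tau}.\tag{4}$$

**Lemma 2.1.** *Under (A1), the symmetric part of $\Lambda'(z)$ is positive definite, and $\Lambda$ is a strictly monotone $C^1$ diffeomorphism onto an open set. The solution of (2) starting at $z^0$ is*

$$z(t)=\Lambda^{-1}(e^{-\Gamma t}r),\qquad r=\Lambda(z^0),\tag{5}$$

*for as long as $e^{-\Gamma t}r$ stays in this set.*

*Proof.* With $P=\operatorname{diag}\psi'(s_i)$,

$$\Lambda'=\begin{bmatrix}\nabla^2f+\sum_ia_i\nabla^2g_i+\tau A^\top PA&A^\top P\\-PA&(I-P)/\tau\end{bmatrix}.$$

The off-diagonal blocks cancel in the symmetric part. The diagonal blocks are positive definite by (A1) and (3). Thus $\Lambda$ is strictly monotone and a local diffeomorphism. Finally, (2) says that $\frac d{dt}\Lambda(z)=-\Gamma\Lambda(z)$. ∎

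### 2.2. Convergence of the differential system

The next theorem supplies a cube that contains the trajectories for all gains.

**Theorem 2.2.** *Assume (A1) and (A2), and let $z^0=(x^0,\lambda^0)$ with $\lambda^0\le0$. Let $w^0$ be the value of $w$ at $z^0$, and put*

$$X=\{x:g(x)\le w^0\},\qquad\alpha=\frac1\sigma\Big(\max_Xf-\min_Xf+\|r\|\operatorname{diam}X+\frac{p\varepsilon^2}{16\tau}\Big).$$

*For every $D>\max\{\operatorname{diam}X,\ \alpha+\tau\|r\|\}$, one cube of side $D$ contains the trajectories from $z^0$ for all positive gains. Each of them exists for all $t\ge0$ and converges to the unique zero $(x_\varepsilon,\lambda_\varepsilon)$ of $\Lambda$. The point $x_\varepsilon$ is strictly feasible, and its value exceeds the optimal value by at most $p\varepsilon^2/(16\tau)$.*

*Proof.* The convex function $\max_ig_i$ has a nonempty bounded sublevel set, so $X$ is compact. Since $\lambda^0\le0$, we have $w^0>0$. By (5), $0<w(t)\le w^0$, and so $x(t)\in X$ by (4).

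The gradient of $f+a^\top g$ at $x=x(t)$ has norm at most $\|r\|$. By convexity,

$$f(\bar x)+a^\top g(\bar x)\ge f(x)+a^\top g(x)-\|r\|\operatorname{diam}X.$$

As $a^\top g(x)\ge-a^\top b$, this gives $\|a\|_1\le\alpha$. Hence each $\lambda_i=a_i-\tau w_i$ lies in $[-\tau\|r\|,\alpha]$.

The trajectory therefore stays in a compact set and exists for all time. Its accumulation points are zeros of the injective map $\Lambda$, so it converges. At the zero, $g(x_\varepsilon)=-b<0$ and $x_\varepsilon$ minimizes $f+a^\top g$. Weak duality and (4) give the last assertion. ∎

Some restriction on the starting point is needed. For $g(x)=(x-1,-x-1)$, the attainable values of $w$ are those with $w_1+w_2>-2$. If $w^0=(M,-M)$ and $w_1$ has the larger gain, the solution ceases to exist in finite time once $M$ is large.

## 3. Differential systems with random gains

Throughout this section the gains are independent and uniform on $[1,1+\delta]$, and

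$$0<\delta\le1,\qquad0<t_0<T\le1/\delta.$$

Fix a cube $B\subset\mathbb R^N$ of side $D$ and a vector $r$ with no zero component. Its imbalance is

$$\beta=\frac1N\Big(\sum_i|r_i|\sum_i\frac1{|r_i|}\Big)^{1/2},\qquad1\le\beta\le\Big(\frac{\max_i|r_i|}{\min_i|r_i|}\Big)^{1/2}.$$

Let $\mathcal L(t_0,T)$ be the integral of $\|\frac d{dt}\Lambda^{-1}(e^{-\Gamma t}r)\|$ over all $t\in[t_0,T]$ with $e^{-\Gamma t}r\in\Lambda(B)$. When $r=\Lambda(z^0)$, this bounds the length traced inside $B$ during $[t_0,T]$. It equals that length if the solution exists up to time $T$.

### 3.1. The expected length

We change time to $\theta=e^{-t}$ and write

$$u(\theta)=(r_j\theta^{\gamma_j})_{j=1}^N,\qquad v(\theta)=u'(\theta).$$

The following deterministic lemma will be applied to two different curves.

**Lemma 3.1.** *Let $O\subset(0,1)$ be open, and let $y:O\to B$ be a $C^1$ map such that $\langle u(\theta)-u(\theta'),y(\theta)-y(\theta')\rangle\ge0$ for all $\theta,\theta'\in O$. Then*

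$$\int_O\langle v,y'\rangle\,d\theta\le2D\|r\|_1.$$

*Proof.* Take points $\theta_0<\dots<\theta_m$ in $O$ and consider

$$S=\sum_{k=1}^m\Big\langle\frac{u(\theta_k)-u(\theta_{k-1})}{\theta_k-\theta_{k-1}},\ y(\theta_k)-y(\theta_{k-1})\Big\rangle.$$

Every term is nonnegative. Fix $j$, and let $c_k$ be the slope of the chord of $\theta^{\gamma_j}$ over $[\theta_{k-1},\theta_k]$. By convexity, $0\le c_1\le\dots\le c_m\le2$. With $c_0=0$, summation by parts shows that coordinate $j$ contributes

$$r_j\sum_{k=1}^m(c_k-c_{k-1})\big(y_j(\theta_m)-y_j(\theta_{k-1})\big)\le2D|r_j|.$$

Thus $S\le2D\|r\|_1$.

Now let the points partition finitely many disjoint compact intervals in $O$. Discard the terms that join different intervals and refine the partitions. This bounds the integral over those intervals. The integrand is nonnegative, so exhausting $O$ completes the proof. ∎

**Theorem 3.2.** *Under (A1), for all $\varepsilon,\tau>0$,*

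$$\mathbb E\,\mathcal L(t_0,T)\le5\beta DN\sqrt{\frac{\ln(T/t_0)}\delta}.\tag{6}$$

*The same holds for every $C^1$ map $\Lambda:\mathbb R^N\to\mathbb R^N$ whose Jacobian has a positive definite symmetric part.*

*Proof.* Let $\Omega=\Lambda(B)$, $Z=\Lambda^{-1}:\Omega\to B$ and $J=Z'$. The map $Z$ is strictly monotone, and $\|h\|_J=(h^\top Jh)^{1/2}$ is a norm at each point of $\Omega$. We have $\mathcal L=\int\|Jv\|\,d\theta$. Here and below, $\theta$ ranges over $(e^{-T},e^{-t_0})$, and integrands containing $J$ are taken to be zero outside $\Omega$.

*Step 1: a pointwise inequality.* For each $i$, with $e_i$ the $i$th unit vector, put

$$v^{(i)}=v-\frac{(Jv)_i}{J_{ii}}e_i,\qquad q=\|v\|_J^2,\qquad q_i=\|v^{(i)}\|_J^2.$$

The vector $v^{(i)}$ is determined by $v^{(i)}_j=v_j$ for $j\ne i$ and $(Jv^{(i)})_i=0$. In particular, it does not depend on $v_i$. The triangle inequality gives

$$|(Jv)_i|=\sqrt{J_{ii}}\,\|v-v^{(i)}\|_J\le\sqrt{J_{ii}q}+\sqrt{J_{ii}q_i}.$$

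Therefore

$$\|Jv\|\le\Big(q\sum_iJ_{ii}\Big)^{1/2}+\Big(\sum_iJ_{ii}q_i\Big)^{1/2}.\tag{7}$$

Lemma 3.1, applied to $y=Z(u(\theta))$, shows that for all gains

$$\int q\,d\theta\le2D\|r\|_1.\tag{8}$$

*Step 2: the diagonal of $J$.* Fix $i$ and all gains except $\gamma_i$. For given $\theta=e^{-t}$, the variable $\eta=u_i(\theta)$ has density $1/(\delta t|\eta|)$ on its range. Since $\delta t\le1$, we have $|\eta|\ge|r_i|\theta/e$. The density is thus at most $\varrho(\theta)/|r_i|$, where

$$\varrho(\theta)=\frac e{\delta\theta\ln(1/\theta)},\qquad\mathcal I:=\int\varrho\,d\theta=\frac e\delta\ln\frac T{t_0}.$$

Let $u(\theta,\eta)$ denote $u(\theta)$ with its $i$th coordinate replaced by $\eta$. By strict monotonicity, $\eta\mapsto Z_i(u(\theta,\eta))$ is strictly increasing on its whole domain, even if that domain is disconnected. Its values lie in an interval of length $D$, so $\int J_{ii}\,d\eta\le D$. Hence

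$$\mathbb E\int J_{ii}\,d\theta\le\frac{D\mathcal I}{|r_i|}.\tag{9}$$

*Step 3: curves with a frozen coordinate.* Keep the other gains fixed. By Step 2, the map

$$(\theta,\eta)\mapsto(\theta,\zeta),\qquad\zeta=Z_i(u(\theta,\eta)),$$

is injective. Its Jacobian determinant is $J_{ii}>0$, so it is a diffeomorphism between open subsets of the plane.

For fixed $\zeta$, its inverse defines a $C^1$ curve $\tilde u(\theta)=u(\theta,\eta(\theta,\zeta))$ on an open set $O_\zeta$. The $i$th coordinate of $y=Z(\tilde u)$ is constant. It follows that $\tilde u'=v^{(i)}$ and $q_i=\langle\tilde u',y'\rangle=\langle v,y'\rangle$. For the same reason,

$$\langle u(\theta)-u(\theta'),y(\theta)-y(\theta')\rangle=\langle\tilde u(\theta)-\tilde u(\theta'),y(\theta)-y(\theta')\rangle\ge0,$$

whatever the value of $\gamma_i$. Lemma 3.1 gives $\int_{O_\zeta}q_i\,d\theta\le2D\|r\|_1$. Using the density bound and changing variables, we obtain

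$$\mathbb E_{\gamma_i}\int\frac{J_{ii}q_i}{\varrho}\,d\theta\le\frac1{|r_i|}\iint J_{ii}q_i\,d\eta\,d\theta=\frac1{|r_i|}\int\!\!\int_{O_\zeta}q_i\,d\theta\,d\zeta\le\frac{2D^2\|r\|_1}{|r_i|}.\tag{10}$$

*Step 4: conclusion.* Integrate (7) and take expectations. For the first term, use the Cauchy–Schwarz inequality with (8) and (9). For the second, use it with the weight $\varrho$ and (10). Each term contributes at most

$$\Big(2D^2\mathcal I\,\|r\|_1\sum_i|r_i|^{-1}\Big)^{1/2}=\beta DN\sqrt{2\mathcal I}.$$

Since $2\sqrt{2e}<5$, (6) follows. ∎

A condition number is needed only for the two ends of the trajectory.

**Corollary 3.3.** *Assume (A1), let $r=\Lambda(z^0)$, and suppose that the trajectories from $z^0$ exist for all time and stay in $B$, as in Theorem 2.2. Let $K\ge e$ satisfy $\|\Lambda'(z)^{-1}\|\,\|r\|\le KD$ on $B$, and choose $\delta=1/\ln K$. Then the expected length of the whole trajectory is at most $12\beta DN\ln K$.*

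*Proof.* By (2) and (5), $\|\dot z\|\le2KDe^{-t}$. Take $t_0=1/K$ and $T=\ln K$. The intervals $[0,t_0]$ and $[T,\infty)$ contribute at most $2D$ each. Since $\ln(T/t_0)\le2\ln K$, the rest contributes at most $5\sqrt2\,\beta DN\ln K$ in expectation. ∎

### 3.2. Changes of the active set

The augmented Lagrangian treats constraint $i$ as active when $s_i>0$. Let $\nu_i(t_0,T)$ be the number of times $t\in[t_0,T]$ at which the trajectory (5) lies in $B$ and $s_i=0$.

**Theorem 3.4.** *Suppose that (A1) holds even after constraint $i$ is deleted, and that $\|\nabla g_i(x)\|\le G$ for $(x,\lambda)\in B$. Let $V$ be the right-hand side of (6). Then*

$$\mathbb E\,\nu_i(t_0,T)\le\frac1\delta\Big(2\ln\frac T{t_0}+\frac{Ge^{T+1}}{t_0|r_{n+i}|}V\Big).$$

*Proof.* Put $k=n+i$, and let a hat on a vector or a cube denote deletion of coordinate $k$. On the surface $s_i=0$ we have $\Lambda_k=-g_i(x)-\varepsilon/(4\tau)$. The other components of $\Lambda$ equal $\hat\Lambda(\hat z)$, where $\hat\Lambda$ belongs to the program with objective $f+\varepsilon g_i/4$ and without constraint $i$. That program satisfies (A1).

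Let $\hat z(t)\in\hat B$ be the solution of $\hat\Lambda(\hat z)=(r_je^{-\gamma_jt})_{j\ne k}$, whenever there is one, and let $\hat x(t)$ be its primal part. It does not depend on $\gamma_k$. Put

$$\varphi(t)=-g_i(\hat x(t))-\frac{\varepsilon}{4\tau},\qquad\kappa(t)=\frac1t\ln\frac{r_k}{\varphi(t)},$$

where $\kappa$ is defined on the open set on which $r_k\varphi>0$. Every time counted by $\nu_i$ satisfies $\kappa(t)=\gamma_k$. By the one-dimensional area formula,

$$\mathbb E_{\gamma_k}\nu_i\le\frac1\delta\int_{\{t\in[t_0,T]:\,1\le\kappa(t)\le1+\delta\}}|\kappa'(t)|\,dt.$$

On this set $|\varphi|\ge|r_k|e^{-T-1}$, so

$$|\kappa'|\le\frac\kappa t+\frac{|\varphi'|}{t|\varphi|}\le\frac2t+\frac{Ge^{T+1}}{t_0|r_k|}\Big\|\frac{d\hat z}{dt}\Big\|.$$

Average over the other gains and apply Theorem 3.2 to $\hat\Lambda$ and $\hat r$. Deleting a coordinate does not increase $\beta N$, so the result follows. ∎

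This bound is linear in $e^T$, the factor by which the residual is guaranteed to have decreased at time $T$. We do not claim that this dependence is optimal.

## 4. Examples and lower bounds

### 4.1. A linear program

For $m\ge6$ consider

$$\begin{aligned}\min\quad&x_1+\dots+x_{m+1}\\\text{s.t.}\quad&-x_1\le0,\\&\pm2x_{k-1}-1-x_k\le0,\quad k=2,\dots,m,\\&-x_{m+1}-\textstyle\sum_{k=1}^m(1-4^{-k})x_k\le0,\\&\pm x_k-4m\le0,\quad k=1,\dots,m+1.\end{aligned}\tag{11}$$

The doubling mechanism is that of the classical parametric examples [11]. The iterated tent map with weights $4^{-k}$ appears in Yarotsky [14].

**Theorem 4.1.** *For (11), take $\tau=1$, $\varepsilon=9^{-m}$, $x^0=0$ and $\lambda^0=-\mathbf 1$. The following statements hold for all sufficiently large $m$.*

*(I) If $\Gamma=I$, then during $1\le t\le2$ the trajectory has length at least $2^{m-6}$, and some $s_i$ changes sign at least $2^{m-6}$ times.*

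*(II) There is $\delta$ with $1/\delta=O(m)$ such that, for independent uniform gains in $[1,1+\delta]$, the whole trajectory has expected length $O(m^4)$. The expected number of sign changes of all the $s_i$ during $1\le t\le2$ is polynomial in $m$.*

*Proof.* Initially $s\le-\mathbf 1$, so the initial value $a^0$ of $a$ satisfies $0<a^0\le\varepsilon\mathbf 1$. Hence

$$r=(\mathbf 1+A^\top a^0,\,-\mathbf 1-a^0),\qquad|r_j|=1+O(\varepsilon).$$

Condition (A2) holds with $\bar x=\frac12\mathbf 1$ and $\sigma=\frac12$. The two-sided bounds give $A^\top A\succeq I$, even after one constraint is deleted. Theorem 2.2 provides $D=O(m^2)$, and (3) allows us to choose $K\ge e^2$ with $\ln K=O(m)$. Corollary 3.3 and Theorem 3.4 now prove (II).

For (I), let $\theta=e^{-t}$ with $1\le t\le2$, and define

$$x_1^\theta=-\theta,\qquad x_k^\theta=2|x_{k-1}^\theta|-1-\theta\ \ (2\le k\le m),\qquad x_{m+1}^\theta=-\theta-\sum_{k=1}^m(1-4^{-k})x_k^\theta.$$

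With the tent map $\mathcal T(y)=2|y|-1$ on $[-1,1]$,

$$x_k^\theta=(1+\theta)\,\mathcal T^{k-1}\Big(\frac{-\theta}{1+\theta}\Big),\qquad k\le m.\tag{12}$$

In particular $\|x^\theta\|_\infty\le2m+1$ and $g(x^\theta)\le\theta\mathbf 1$.

For each $k\le m+1$, select a constraint that defines $x_k^\theta$ through the equation $g_i=\theta$. Give the last one the multiplier $1$, and give the others

$$\mu_m=4^{-m},\qquad\mu_k=4^{-k}\pm2\mu_{k+1}\quad(k<m),$$

with the sign that occurs in the constraint selected for $k+1$. By induction $0<\mu_k<2\cdot4^{-k}$. Each $\mu_k$ is an integer multiple of $4^{-m}$, so $\mu_k\ge4^{-m}$. Extended by zeros, these multipliers form a vector $\mu$ with $\mathbf 1+A^\top\mu=0$.

Write $O^*$ for bounds up to a factor polynomial in $m$. By (4) and (5), the trajectory satisfies

$$(1-\theta)\mathbf 1+A^\top(a-\theta a^0)=0,\qquad\theta\mathbf 1-g(x)=b-\theta a^0.\tag{13}$$

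Multiply the first equation by $x-x^\theta$. Since $g(x^\theta)-g(x)\le b$,

$$(1-\theta)\mathbf 1^\top(x-x^\theta)\le a^\top b+O^*(\varepsilon)=O^*(\varepsilon).$$

On the other hand, $\mathbf 1^\top(x-x^\theta)=\mu^\top(b-\theta a^0)$. Therefore $b_i=O^*(4^m\varepsilon)$ for the selected constraints. Solving their triangular system gives

$$\|x-x^\theta\|=O^*(8^m\varepsilon)=o(1).$$

As $t$ runs over $[1,2]$, the ratio $\theta/(1+\theta)$ covers $[1/8,1/4]$. The function $\mathcal T^{m-2}$ alternates between $1$ and $-1$ at consecutive multiples of $2^{3-m}$. By (12), there are $2^{m-6}+1$ successive times at which $x_{m-1}^\theta=\pm(1+\theta)$ with alternating signs. This proves the length bound.

At these times, all the two-sided bounds and one of the constraints $\pm2x_{m-1}-1-x_m\le0$ have $b_i\ge1$. For them $s_i<0$ and $a_i\le\varepsilon$. Components $m+1$ and $m$ of the first equation in (13) show that the other constraint of the pair has

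$$a_i=(1-\theta)4^{-m}+O(\varepsilon)>\psi(0),$$

so that $s_i>0$. The two constraints exchange roles from each time to the next. ∎

### 4.2. Fixed gains

The remaining examples have no constraints, so that $\Lambda=\nabla f$. They are produced by the following lemma.

**Lemma 4.2.** *Let $r\in\mathbb R^N$, and let $\ell_k$ be finitely many affine functions whose gradients lie in a cube $B$. For all small $\mu>0$ there are a smooth strongly convex function $f_\mu$ and a starting point with residual $r$ whose trajectories $z_\mu(t)$ exist for all time and stay in $B$, for all positive gains. As $\mu\to0$, $z_\mu(t)$ tends to the average of the gradients of those $\ell_k$ that are maximal at $e^{-\Gamma t}r$.*

*Proof.* Put

$$F_\mu(u)=\mu\ln\sum_ke^{\ell_k(u)/\mu}+\frac\mu2\|u\|^2.$$

Its Hessian lies between two positive multiples of $I$. Its conjugate $f_\mu$ is therefore smooth and strongly convex, and $\nabla f_\mu=(\nabla F_\mu)^{-1}$. The trajectory from $\nabla F_\mu(r)$ is $\nabla F_\mu(e^{-\Gamma t}r)$. Finally, $\nabla F_\mu(u)-\mu u$ is the average of the $\nabla\ell_k$ with weights proportional to $e^{\ell_k(u)/\mu}$. Both assertions follow. ∎

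**Theorem 4.3.** *Fix $N\ge2$, $r\ne0$ and any positive gains. There are smooth strongly convex functions whose trajectories, with initial residual $r$, stay in a unit cube and have arbitrarily large length during $1/2\le t\le1$.*

*Proof.* Put $u(t)=e^{-\Gamma t}r$ on $[1/2,1]$. One coordinate has a nonvanishing derivative. We can therefore choose a continuous unit vector $h(t)\perp\dot u(t)$, and Taylor's formula gives a constant $C$ with

$$|\langle h(t),u(t')-u(t)\rangle|<C\|u(t')-u(t)\|^2\qquad(t\ne t').$$

Let $u^k,h^k$ be the values at $M$ equally spaced times, and put

$$\ell_k(u)=C\big(2\langle u^k,u\rangle-\|u^k\|^2\big)+(-1)^k\langle h^k,u-u^k\rangle.$$

Then $\ell_l(u^l)>\ell_k(u^l)$ for $k\ne l$. The gradients $2Cu^k+(-1)^kh^k$ are bounded independently of $M$, and consecutive ones are at distance at least $1$ when $M$ is large. Multiply all the $\ell_k$ by a positive constant, independent of $M$, to fit their gradients into a unit cube. Lemma 4.2 gives trajectories whose length is at least proportional to $M$. ∎

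Thus randomness is necessary in Theorem 3.2. Some condition on $r$ is necessary too: if $r$ has only one nonzero component, the gains merely rescale time.

### 4.3. Optimality of the length bound

The last construction uses the fact that the maximum of exponentially many independent variables fluctuates very little, as in Derrida's random energy model [5].

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$, $D>0$, $0<\delta\le1$ and $3\le\ln(1/t_0)\le2^{-10}N/\delta$. For every probability distribution of the gains on $[1,1+\delta]^N$, there are a smooth strongly convex function and a starting point with residual $r=\mathbf 1$ such that all trajectories stay in a cube of side $D$ and*

$$\mathbb E\,\mathcal L(t_0,1)\ge c_0DN\sqrt{\frac{\ln(1/t_0)}\delta}.$$

*Proof.* By scaling we may take $D=5$. Put

$$L=\ln(1/t_0),\quad m=\lfloor N/2\rfloor,\quad d=N-m,\quad M=\Big\lfloor\tfrac1{32}\sqrt{NL/\delta}\Big\rfloor,\quad\omega=\frac L{2M}.$$

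The assumptions give $M\ge\frac1{64}\sqrt{NL/\delta}\ge L/2$, so $\omega\le1$.

*Step 1: the affine functions.* Define

$$\phi(u)=1-\frac1d\sum_{j>m}u_j,\qquad\xi_i(u)=u_i-1+(1+\delta)\phi(u)\quad(i\le m).$$

Along $u=e^{-\Gamma t}\mathbf 1$ with $t>0$, we have $u_j\ge u_i^{1+\delta}$ for all $i,j$. Bernoulli's inequality gives $1-u_j<(1+\delta)(1-u_i)$. Hence $\phi/(1+\delta)<1-u_i<(1+\delta)\phi$, and so

$$0<\xi_i\le2\delta\phi.\tag{14}$$

During $[t_0,1]$, $\phi$ increases from at most $2t_0$ to more than $1/2$. It therefore passes through all the values $\phi_k=\frac12e^{-k\omega}$, $0\le k\le M$.

Let $C_0,C_1$ be independent samples, each of $Q=2^m$ independent uniform points of $[0,1]^m$. For $0\le k\le M$ and $c\in C_{k\bmod2}$, put

$$\ell_{k,c}(u)=\frac dL\big(\phi(u)\ln(2\phi_k)-\phi_k\big)+\langle c,\xi(u)\rangle.$$

All the gradients lie in $[-2,1]^N\subset(-3,2)^N$. Where $\phi=\phi_l$, the first term for the index $l$ exceeds that for any $k\ne l$ by

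$$\frac{d\phi_l}L\big(e^{(l-k)\omega}-1-(l-k)\omega\big)\ge\frac{d\phi_l\omega^2}{3L}\ge42\,\delta\phi_l.\tag{15}$$

*Step 2: the two maxima are close.* Fix the gains and the time at which $\phi=\phi_l$. Put $h_j=\max_{c\in C_j}\langle c,\xi\rangle$ for $j=0,1$. Since $\xi\ne0$, each maximum is almost surely attained at a single point.

Prékopa's theorem [12] states that marginals of log-concave functions are log-concave. Hence, for $c$ uniform on $[0,1]^m$, the function

$$H(y)=-\ln\mathbb P(\langle c,\xi\rangle>y)$$

is convex on $[0,\|\xi\|_1)$. It is continuous and increasing, and $H(0)=0$. Put $Y_j=H(h_j)$. As $H(y)/y$ is nondecreasing,

$$|h_0-h_1|\le\|\xi\|_1\frac{|Y_0-Y_1|}{\max\{Y_0,Y_1\}}.\tag{16}$$

The variables $Y_0,Y_1$ are independent maxima of $Q$ independent standard exponential variables. Each has variance $\sum_{k\le Q}k^{-2}<2$. Thus

$$\mathbb P(|Y_0-Y_1|>7)\le\frac4{49},\qquad\mathbb P\big(\max\{Y_0,Y_1\}\le\tfrac12\ln Q\big)\le e^{-2\sqrt Q}<0.06.$$

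By (14) and (16), with probability at least $0.85$,

$$|h_0-h_1|\le\frac{28}{\ln2}\delta\phi_l<41\,\delta\phi_l.$$

In that event, (15) shows that the unique maximal affine function is some $\ell_{l,c}$ with $c\in C_{l\bmod2}$.

*Step 3: the two samples are far apart.* A ball of radius $\sqrt m/200$ in $\mathbb R^m$ has volume at most $(\sqrt{2\pi e}/200)^m$. Take a union bound over the $4^m$ pairs. With probability at least $0.9$, every point of $C_0$ is at distance at least $\sqrt m/200$ from every point of $C_1$.

*Step 4: conclusion.* Let $\Pi$ be the length of the polygon through the limit points given by Lemma 4.2 at the times where $\phi=\phi_0,\dots,\phi_M$. The first $m$ coordinates of $\nabla\ell_{k,c}$ are $c$. By Steps 2 and 3, each of the $M$ edges has length at least $\sqrt m/200$ with probability at least $0.6$. This holds for every vector of gains.

By Fubini's theorem, we can fix $C_0,C_1$ so that $\mathbb E\,\Pi\ge M\sqrt m/400$, the expectation now being over the gains. A curve is at least as long as an inscribed polygon. Fatou's lemma therefore gives a small $\mu$ for which $f_\mu$ satisfies $\mathbb E\,\mathcal L(t_0,1)\ge M\sqrt m/500$. Since $m\ge N/3$, the theorem follows. ∎

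For $1\le T\le\min\{1/\delta,1/t_0\}$ we have $\ln(T/t_0)\le2\ln(1/t_0)$. In the range of Theorem 4.4, the bound (6) with $\beta=1$ is therefore optimal up to an absolute constant for all such $T$.

## 5. Conclusion

The gains of system (2) do not affect its local stability, but they can change the length of a trajectory from exponential to polynomial. Under (A1), and for an initial residual without zero components, independent uniform gains give an expected length bound in which no condition number appears. For balanced residuals and in the range of Theorem 4.4, no distribution on the same interval does better in the worst case by more than a constant factor. These results concern exact trajectories. Whether random gains also reduce the number of steps taken by Euler or Runge–Kutta schemes is left open.
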